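# Saddle point or local minimum? Blum's question can need derivatives of exponential order, and is ∀ℝ-complete at algebraic points

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sprinkhuizen-Kuyper and Boers used derivatives of order three and four to show that Blum's "local minima" of an XOR network are saddle points. We determine how hard such a decision can be when the number of inputs grows. With two hidden units and $2n+9$ binary patterns, a saddle point can have order $2^{n+1}+1$ and hold nearby gradient flow for a doubly exponential time. For feedforward sigmoid networks with squared error, deciding whether a stationary point is a local minimum is complete for the universal theory of the reals, provided the training data, the outputs of the units and the weights leaving hidden units are given as algebraic numbers. Hardness holds already for one hidden layer of any width at least two. The upper bound holds at every depth and uses no unproved hypothesis about the exponential function.*

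## Introduction

For a given training set, the error of a network is an analytic function of its weights. When learning stalls at a stationary point of this function, one wants to know whether points of lower error lie arbitrarily close by.

This question caused trouble even for XOR. Blum [5] described a line of stationary points as local minima, and Frasconi et al. [12] supported an extension of his claim with pictures. Sprinkhuizen-Kuyper and Boers [23] showed that all these points are saddle points, by finding descent in terms of order three and four. Their argument suggests two general questions. How many derivatives may be needed? And how difficult is it to decide the matter by any method?

We show that the required order can be exponential, for the same two architectures that appear in [23]. We then determine the complexity of the decision exactly, at points described by algebraic numbers. The main examples consist of the four XOR patterns at one of Blum's points, together with further patterns that the network fits perfectly.

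For polynomials, testing local minimality is coNP-hard [21], and difficulties begin at order four [3]. Hardness of stationarity tests for ReLU networks rests on their nonsmoothness [24]. Global training is complete for the existential theory of the reals for piecewise linear networks [1]. With sigmoid units and general architectures it is complete for the corresponding theory with exponentiation [16], where the decision procedure of [19] depends on Schanuel's conjecture. In the local question at algebraic points, we show that the exponential function adds no complexity at all.

The closest earlier upper bounds are Gabrielov's [13, 14]. He bounded Łojasiewicz exponents of Pfaffian functions and treated closure problems by Taylor polynomials of exponential degree. Theorem 3(a) below, and decidability as such, are essentially his. The new results are the lower bounds for networks and the reduction to a polynomial sentence of *polynomial* length.

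Several tools are borrowed. Repeated squaring is the standard source of large exponents for polynomials [18]. Extracting squares from curved constraints is used in [20], and prescribing moments of the residuals in [10]. The replacement of an infinitesimal by a very small number is used for polynomial problems in [8]. Fast evaluation of logarithms goes back to Brent [7] and Salamin; see [2] for its use in complexity theory.

## What is wrong with testing derivatives?

We consider acyclic networks with hidden activation $\sigma(x)=1/(1+e^{-x})$. The output unit applies either $o=\sigma$ or the linear function $o(x)=\frac12+x$. Thresholds count as weights. The error $E$ is half the sum of the squared differences between outputs and targets. The *size* $s$ is the number of weights plus the product of the number of patterns and the number of non-input units.

A *saddle point* is a stationary point that is not a local minimum. For a point $\theta^*$ with error $E^*$, put

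$$\mu(r)=\min_{|\delta|=r}E(\theta^*+\delta)-E^*.$$

At a saddle point $\mu(r)\sim-cr^q$ for some $c,q>0$ (Lemma 3). We call $q$ its *order*. If $q>2j$, then $E+|\delta|^{2j}$ has a strict local minimum at $\theta^*$. So the derivatives of order below $2j$ cannot by themselves certify descent.

The *local data* of a point are the inputs, the targets, the outputs of all units on all patterns, and the weights on connections leaving hidden units. They determine the function $E(\theta^*+\delta)$. A point is *algebraic* if these numbers are algebraic. Each is then given by an integer polynomial and an isolating interval.

Blum's points are algebraic whenever the targets and his weight $w$ are. For one hidden layer, linear output and rational data, algebraic points are dense among all stationary points. Indeed, the stationary set becomes semialgebraic over $\mathbb Q$ when each weight $w$ into a hidden unit is replaced by $e^{w/m}$, with $m$ a common denominator of the inputs.

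The class ∃ℝ consists of the problems reducible in polynomial time to the truth of an existential sentence about real numbers, built from polynomial equations and inequalities with integer coefficients. Its complements form ∀ℝ, and coNP ⊆ ∀ℝ ⊆ PSPACE [9].

*Network A* has one hidden unit and direct connections from the inputs to the output. *Network B* has two hidden units and no direct connections. Fix rational targets $t_1<t_2$ with $t_1+t_2=1$, and with $t_1>0$ if $o=\sigma$. The following results hold for either output function.

**Theorem 1.** *For networks A and B and every $n\ge1$, there is a training set of $2n+9$ distinct patterns in $\{0,1\}^{n+5}$, with targets $t_1,t_2$, that has a saddle point $\theta^*$ of order exactly $2^{n+1}+1$. There are positive constants $C,a,b$, independent of $n$, such that:*

*(a) $\mu(r)\ge-(C\sqrt n\,r)^{2^{n+1}+1}$ for $r\le1/(C\sqrt n)$.*

*(b) For large $n$, the flow $\dot\theta=-\nabla E$ started within $n^{-b}$ of $\theta^*$ stays within $n^{-a}$ of it until time $2^{2^n}$.*

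Thus a picture of this neighbourhood needs exponentially many digits to show any descent. Part (b) may be compared with the exponential delays caused by strict saddle points in [11].

**Theorem 2.** *Deciding whether a stationary point is a local minimum is ∀ℝ-hard in each of these cases.*

*(a) Network A or B, with distinct binary patterns and targets $t_1,t_2$. The local data are rational, except that for network B with $o=\sigma$ the two hidden-to-output weights equal $4\log(t_2/t_1)$.*

*(b) One fully connected hidden layer of any width $h\ge2$, with input values in $\{0,\dots,5\}$ and rational local data, at a point where all weights from the inputs are zero. The training set in the reduction does not depend on $h$.*

**Theorem 3.** *For networks of arbitrary architecture and depth:*

*(a) Every saddle point has order at most $2^{O(s^2)}$.*

*(b) Deciding whether an algebraic point is a local minimum lies in ∀ℝ. Hence it is ∀ℝ-complete.*

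## The proof that the order can be exponential

In both networks the weights from the inputs, with two thresholds, define an arbitrary affine map $x\mapsto z(x)\in\mathbb R^2$. The output is $o(\Phi(z(x)))$, where

$$\Phi(z)=v\sigma(z_1)+z_2\quad\text{(A)},\qquad \Phi(z)=v_1\sigma(z_1)+v_2\sigma(z_2)-L\quad\text{(B)}.$$

Write $\omega$ for the weights occurring in $\Phi$.

We use two XOR inputs $x_1,x_2$, two *colour* inputs, and some *auxiliary* inputs. A *constraint* is a pair $(S,c)$, with $S$ a set of auxiliary inputs and $c\in\{1,2\}$ a colour. Take a list of constraints and distinguish one of them, $(S_*,c_*)$. Let $\bar c$ be the colour other than $c_*$. Table 1 gives the resulting training set.

**Table 1: The patterns** ($c,j\in\{1,2\}$)

| Pattern | inputs equal to 1 | $z(x)$ | target |
|---|---|---|---|
| XOR | none, or $x_1$ and $x_2$ | $P_0\mp\frac12(U_1+U_2)$ | $t_1$ |
| XOR | only $x_1$, or only $x_2$ | $P_0\pm\frac12(U_1-U_2)$ | $t_2$ |
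| base $c$ | colour $c$ | $P_c$ | $t_2$ |
| constraint $(S,c)$ | colour $c$ and $S$ | $P_c+W_S$ | $t_2$ |
| link $j$ | colour $\bar c$, $S_*$ and $x_j$ | $P_{\bar c}+V+U_j$ | $t_2$ |

Here $U_j\in\mathbb R^2$ holds the two weights from $x_j$, and $W_k$ those from auxiliary input $k$. Further, $W_S=\sum_{k\in S}W_k$ and $V=W_{S_*}$. The quantities $\omega,P_0,P_1,P_2,U_j,W_k$ are linear coordinates on the whole weight space.

The point $\theta^*$ has $U_j=W_k=0$ and the values in table 2, where $\varphi=o^{-1}(t_2)>0$.

**Table 2: The point $\theta^*$**

| Network | $\omega$ | $P_0$ | $P_1$ | $P_2$ |
|---|---|---|---|---|
| A | $v=1$ | $(0,-\frac12)$ | $(\log2,\varphi-\frac23)$ | $(\log3,\varphi-\frac34)$ |
| B | $v_1=v_2=L=4\varphi$ | $(0,0)$ | $(\log3,0)$ | $(0,\log3)$ |

The XOR patterns have output $\frac12$, and all other patterns are fitted exactly. So $E^*=(t_2-t_1)^2/2$, which is Blum's value.

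Let $\ell_i=D\Phi(P_i)$ at $\theta^*$. For A these linear forms are $(\frac14,1),(\frac29,1),(\frac3{16},1)$. For B they are proportional to $(1,1),(3,4),(4,3)$. In both cases:

- the three forms are pairwise independent;
- $D^2\Phi(P_0)=0$;
- for $c=1,2$, the quadratic form $D^2\Phi(P_c)$ is nonzero on $\ker\ell_c$.

At a point near $\theta^*$, let $d$ be the largest displacement of $\omega$, of the $P_i$, of the $U_j$, and of the $W_S$ occurring in constraints. We always take $d$ small. With the current values of $\omega$ and $P_c$, define

$$\psi_c(Z)=\Phi(P_c+Z)-\Phi(P_c),\qquad R=\max_{(S,c)}|\psi_c(W_S)|.$$

Let $\Gamma_c$ be the curve $\psi_c=0$ near the origin. For $Z=O(d)$ we have $\psi_c(Z)=\ell_c(Z)+O(d|Z|)$, and therefore

$$|Z|=O(|\psi_1(Z)|+|\psi_2(Z)|).\tag{1}$$

The proof has two ingredients. Three constraints compute a square, and the gain on the XOR patterns is governed by $d|V|^2$. The constants in both lemmas are independent of the list of constraints.

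**Lemma 1.** *Let $\{c,c'\}=\{1,2\}$, and use $X=D\psi_{c'}(0)$ and $Y=D\psi_c(0)$ as coordinates in the plane. There is a bounded number $\kappa=\kappa(\omega,P_1,P_2)$, bounded away from zero, with the following property. If $Z,Z'$ are small and $|\psi_c(Z)|,|\psi_c(Z')|,|\psi_{c'}(Z+Z')|\le R$, then*

$$X(Z+Z')=O(R+|Z|^3),\qquad Y(Z+Z')=\kappa X(Z)^2+O(R+|Z|^3).$$

*For each small $Z\in\Gamma_c$ there is a $Z'\in\Gamma_c$ with $Z+Z'\in\Gamma_{c'}$ and $|Z+Z'|\asymp|Z|^2$.*

*Proof.* Taylor's formula gives

$$\psi_c(Z+Z')=\psi_c(Z)+\psi_c(Z')+D^2\psi_c(0)[Z,Z']+O\big(|Z||Z'|(|Z|+|Z'|)\big).$$

By (1), $|Z+Z'|=O(R+|Z||Z'|)$. Since $|Z'|\le|Z|+|Z+Z'|$, it follows that $Z+Z'=O(R+|Z|^2)$.

Let $e$ be the vector with $X(e)=1$ and $Y(e)=0$. Then $Z=X(Z)e+O(R+|Z|^2)$. Substituting both estimates in Taylor's formula gives

$$\psi_c(Z+Z')=\kappa X(Z)^2+O(R+|Z|^3),\qquad\kappa=-D^2\psi_c(0)[e,e].$$

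At $Z+Z'$, the functions $\psi_c,\psi_{c'}$ differ from $Y,X$ by $O(|Z+Z'|^2)$. This proves the two estimates.

For the last claim, solve $\psi_c(Z')=\psi_{c'}(Z+Z')=0$ by the implicit function theorem. Then use the estimates with $R=0$, noting that $|X(Z)|\asymp|Z|$ on $\Gamma_c$. ∎

Now put $\Omega=o\circ\Phi-\frac12$ and $\tau=(t_2-t_1)/2$. For signs $s_1,s_2$, write $o_s=\Omega(P_0+\frac12s_1U_1+\frac12s_2U_2)$. Let the vector $\mathbf r$ consist of the residuals of all non-XOR patterns and the three numbers $\frac12\sum o_s$, $\frac12\sum s_1o_s$, $\frac12\sum s_2o_s$. With $J=\frac12\sum s_1s_2o_s$, expanding the squares gives

$$E-E^*=\tfrac12|\mathbf r|^2+2\tau J+\tfrac12J^2.\tag{2}$$

Since $J$ is a mixed difference,

$$J=\tfrac12\iint_{[-1/2,1/2]^2}D^2\Omega(P_0+\lambda_1U_1+\lambda_2U_2)[U_1,U_2]\,d\lambda_1d\lambda_2.\tag{3}$$

**Lemma 2.** *(a) Near $\theta^*$ we have $R=O(|\mathbf r|)$, $U_j=O(|\mathbf r|+|V|)$ and*

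$$E-E^*\ge\tfrac14|\mathbf r|^2-Cd|V|^2.$$

*(b) For each small $y>0$ one can move $\omega,P_0,P_1,P_2$ by $O(y)$ so that the following holds. Whenever all $W_S=O(y)$ and $V\in\Gamma_{c_*}$, there are $U_1,U_2=O(y)$ with*

$$E-E^*\le CNR^2-y|V|^2/C,$$

*where $N$ is the number of patterns.*

*Proof.* (a) Compare each constraint or link pattern with its base pattern. This gives $R=O(|\mathbf r|)$ and $\psi_{\bar c}(V+U_j)=O(|\mathbf r|)$. Hence

$$\ell_{\bar c}(U_j)=O(|\mathbf r|+|V|+d|U_j|).$$

Also $\frac12\sum s_jo_s=o'(0)\ell_0(U_j)+O(d|U_j|)$. Independence of $\ell_0$ and $\ell_{\bar c}$ gives the bound on $U_j$.

Because $o''(0)=0$, we have $D^2\Omega(P_0)=0$ at $\theta^*$. So (3) gives $J=O(d|U_1||U_2|)$, and the inequality follows from (2).

(b) For A take $P_0=(y,-\sigma(y))$. For B take $P_0=(y,y)$ and $L=8\varphi\sigma(y)$, and move $P_1,P_2$ by $O(y)$ to keep $\Phi(P_c)=\varphi$. In both cases $\Phi(P_0)=0$ and the base patterns are fitted exactly.

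Let $e$ be a unit vector in $\ker D\Phi(P_0)$. Then $D^2\Omega(P_0)[e,e]$ equals $\sigma''(y)=-y/8+O(y^3)$ times a positive factor bounded away from zero.

The vector $e$ and the curve $\Gamma_{c_*}$ are both transversal to $\Gamma_{\bar c}$. So $\psi_{\bar c}(V+ue)=0$ has a solution with $|u|\asymp|V|$. Take $U_1=U_2=ue$, which fits the link patterns exactly. Now

$$2J=\Omega(P_0+ue)+\Omega(P_0-ue)=u^2D^2\Omega(P_0)[e,e]+O(u^4),$$

and every $o_s$ is $O(u^2)$. Since $u=O(y)$, the error on the XOR patterns falls by at least $y|V|^2/C$. The constraint patterns contribute at most $CNR^2$. ∎

By (a), $E-E^*\ge-Cd^3$, so $\theta^*$ is stationary. The descent in (b) is essentially the third order term found in [23].

*Proof of Theorem 1.* Take auxiliary inputs $0,\dots,n$ and alternating colours $c_0,c_1,\dots$. Use the constraints

$$(\{0,\dots,k\},c_k)\quad(0\le k\le n),\qquad(\{k+1\},c_k)\quad(0\le k<n).$$

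Put $V_k=W_0+\dots+W_k$, and distinguish the constraint with $V=V_n$. There are $n+5$ inputs and $2n+9$ patterns.

Lemma 1 gives $|V_{k+1}|\le C(|V_k|^2+R)$. Since $R=O(d)$, induction shows that

$$C|V_k|\le(Cd)^{2^k}+2C^2R\tag{4}$$

whenever $d$ is below a constant independent of $n$. By Lemma 2(a), $E-E^*\ge-(C'd)^{2^{n+1}+1}$. As $d=O(\sqrt n\,|\theta-\theta^*|)$, this proves (a).

For descent, use Lemma 2(b). Choose $V_0\in\Gamma_{c_0}$ of length $y$, and choose $W_1,\dots,W_n$ successively by Lemma 1. For fixed $n$ this gives $R=0$ and $|V_n|\asymp y^{2^n}$. The error thus falls by at least a constant times $y^{2^{n+1}+1}$ within distance $O(y)$. So the order is exactly $2^{n+1}+1$.

For (b), we first check that $D\mathbf r(\theta^*)$ has a right inverse of norm $O(\sqrt n)$. Keep $\omega$ fixed and prescribe the first order change of $\mathbf r$. This prescribes one linear form on each displacement of $P_0,P_1,P_2,V_0$. It then prescribes $\ell_1$ and $\ell_2$ on each later $V_k$, and $\ell_0$ and $\ell_{\bar c}$ on each $U_j$. If the prescribed entries are bounded, all these vectors can be taken bounded, and so are the $W_{k+1}=V_{k+1}-V_k$.

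The first two derivatives of $\mathbf r$ are bounded by a power of $n$. Hence there is a constant $\gamma$ such that, for all large $a$ and $n$, the eigenvalues of $D\mathbf r\,D\mathbf r^T$ lie in $[n^{-\gamma},n^\gamma]$ throughout the ball of radius $n^{-a}$.

Put $\epsilon=4^{-2^n}$. In this ball, (3), (4) and Lemma 2(a) give $\nabla J=O(d(|\mathbf r|+\epsilon))$. By (2),

$$\dot\theta=-D\mathbf r^T\mathbf r-(2\tau+J)\nabla J.$$

If $a$ is large enough, the rate of change of $|\mathbf r|$ is therefore at most $-\frac12n^{-\gamma}|\mathbf r|+\epsilon$. As long as the path stays in the ball, integration bounds its length up to time $T$ by

$$n^{O(1)}\big(|\theta(0)-\theta^*|+\epsilon T\big).$$

Taking $b$ large and $T=2^{2^n}$ proves (b). ∎

## The proof that the question is ∀ℝ-hard

It is ∃ℝ-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball [22]. Homogenize them with a new variable $\xi_1$. Add a slack variable and the equation stating that $\xi_1^2$ is the sum of the squares of all other variables.

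So it is ∃ℝ-hard to decide whether integer quadratic forms $Q_1,\dots,Q_l$ have a common nonzero real zero, even when every such zero has $\xi_1\ne0$. In each case below we construct a stationary point that is a local minimum exactly when there is no such zero.

### Networks A and B

Introduce a new variable for each sum $\xi_k+\xi_j$, and use $2\xi_k\xi_j=(\xi_k+\xi_j)^2-\xi_k^2-\xi_j^2$. The system becomes

$$\sum_k\alpha_{ik}\xi_k=0,\qquad\sum_k\beta_{ik}\xi_k^2=0,\tag{5}$$

with integer matrices $\alpha,\beta$.

Integer combinations of weights can be expressed by binary patterns. Given a set $S$, add a new auxiliary input $j$ and both constraints $(S\cup\{j\},1)$ and $(S\cup\{j\},2)$. They are satisfied exactly by $W_j=-W_S$, and by (1) they always force $W_j=-W_S+O(R)$. Repetition produces copies, and the sum of two copies doubles a vector. By binary expansion, polynomially many new inputs express any given integer combination as a subset sum, up to $O(R)$. Constants may now depend on the system.

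For each variable $\xi_k$ take two auxiliary inputs, with weights $W_k,W_k'$, and put $V_k=W_k+W_k'$. Impose constraints

- of colour 1 on $W_k$, on $W_k'$ and on each $\sum_k\beta_{ik}V_k$;
- of colour 2 on $V_k$ and on each $\sum_k\alpha_{ik}W_k$.

Distinguish $V=V_1$, and use tables 1 and 2. Let $X,Y$ be as in Lemma 1 with $c=1$.

*Suppose (5) has no nonzero solution.* At any point near $\theta^*$ put $\xi_k=X(W_k)$ and $\rho=\max_k|W_k|$. The constraint on $W_k$ gives $\rho=O(|\xi|+R)$. Lemma 1 gives

$$V_k=O(\rho^2+R),\qquad Y(V_k)=\kappa\xi_k^2+O(R+\rho^3).$$

The constraints on the combinations then give $|\alpha\xi|=O(R+\rho^2)$ and $|\beta\xi^{(2)}|=O(R+\rho^3)$, where $\xi^{(2)}=(\xi_k^2)_k$. By homogeneity and compactness of the sphere,

$$|\xi|^2=O\big(|\xi||\alpha\xi|+|\beta\xi^{(2)}|\big)=O(R+\rho^3).$$

Hence $\rho^2=O(R)$ and $V=O(R)=O(|\mathbf r|)$. Lemma 2(a) shows that $E\ge E^*$ near $\theta^*$.

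*Suppose (5) has a nonzero solution $\xi$.* Move the weights as in Lemma 2(b). Take $W_k\in\Gamma_1$ with $X(W_k)=y\xi_k$, choose $W_k'$ by Lemma 1, and make all copies exact.

Each vector $\sum_k\alpha_{ik}W_k$ has $X=0$ and length $O(y^2)$, so its value under $\psi_2$ is $O(y^4)$. Each vector $\sum_k\beta_{ik}V_k$ is $O(y^3)$. Thus $R=O(y^3)$. Since $\xi_1\neq0$, we have $|V|\asymp y^2$, and

$$E-E^*\le Cy^6-y^5/C<0$$

for small $y$. This proves Theorem 2(a). ∎

### Networks of any width

Put $P=\sum Q_i^2$. As input patterns $x_i$ take all nonnegative integer vectors with coordinate sum at most five. Evaluation at these points is an isomorphism on the polynomials of degree at most five. So linear algebra gives, in polynomial time, rational $r_i$ and $\gamma>0$ with $|r_i|<\frac12$ and

$$\sum_ir_i(\xi\cdot x_i)^k=\begin{cases}0&0\le k\le3,\\ \gamma P(\xi)&k=4,\\ \gamma\xi_1^5&k=5,\end{cases}$$

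identically in $\xi$. The targets are $\frac12-r_i$.

The net input of the output unit is $F_i=\sum_jv_j\sigma(b_j+w_j\cdot x_i)-L$. Take the point with all $w_j=0$,

$$(\sigma(b_1),v_1)=(\tfrac14,-\tfrac83),\qquad(\sigma(b_j),v_j)=(\tfrac1{20},\tfrac{360}{19})\quad(j\ge2),$$

and $L$ such that all $F_i=0$. Near this point,

$$E-E^*=\gamma\,o'(0)\sum_jv_j\left(\frac{\sigma^{(4)}(b_j)}{24}P(w_j)+\frac{\sigma^{(5)}(b_j)}{120}w_{j1}^5+O(|w_j|^6)\right)+\Theta\Big(\sum_iF_i^2\Big),$$

where the last term is nonnegative. In particular the point is stationary. We use the identities

$$\sigma''=\sigma'(1-2\sigma),\quad\sigma^{(4)}=\sigma''(1-12\sigma'),\quad\sigma^{(5)}=\sigma'(1-30\sigma'+120\sigma'^2).$$

They give $v_j\sigma^{(4)}(b_j)>0$ for every $j$. So the point is a local minimum if $P$ is positive definite.

Otherwise let $P(\xi)=0$ with $\xi_1\ne0$. Change only $w_1,w_2$, setting $w_j=y\lambda_j\xi$ with $\lambda_1=2$ and $\lambda_2=\frac{10}9$. For $k=1,2$,

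$$\sum_{j=1}^2v_j\sigma^{(k)}(b_j)\lambda_j^k=-1+1=0,$$

so $F_i=O(y^3)$. For $k=5$ the same sum is $\frac{13}2-\frac{617}{4000}(\frac{10}9)^4\ne0$. Thus $E-E^*$ is a nonzero multiple of $y^5$ plus $O(y^6)$, and the point is a saddle point. This proves Theorem 2(b). ∎

## The proof that the question lies in ∀ℝ

We prove Theorem 3 for a larger class of functions. A *program* of length $m$ is a list of functions $g_1,\dots,g_m$ of $\delta\in\mathbb R^k$, defined near zero. The first $k$ are the coordinates. Each later $g_i$ is one of the following:

- a polynomial of degree at most two in the earlier functions;
- $\exp g_j$, where $j<i$ and $g_j(0)=0$;
- $\log g_j$, where $j<i$ and $g_j(0)=1$.

The program computes $f=g_m$. We define $\mu$ for $f$ as we did for $E$.

If a sigmoid unit has output $y$ and its net input changes by $\Delta$, its output becomes

$$y\exp\big(\Delta-\log(1-y+ye^\Delta)\big).$$

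The change $\Delta$ is quadratic in $\delta$ and the earlier outputs. So $E(\theta^*+\delta)$ has a program of length $O(s)$, whose coefficients are explicit polynomials in the local data.

We bound the order first. This reduces the question to one very small sphere, where a short formula can approximate $f$ well enough.

### A bound for the order

We use Khovanskii's theorem in the following form [15]. Consider a chain of $l$ analytic functions on $\mathbb R^p$. Suppose each partial derivative of the $i$-th function is a polynomial, of degree at most $\alpha$, in the coordinates and the first $i$ functions. Then the common zero set of polynomials of degree at most $\beta$ in the coordinates and the chain has at most $2^{O(l^2)}(p(\alpha+\beta))^{O(p+l)}$ connected components.

**Lemma 3** (compare [13]). *For a program of length $m$, either $\mu(r)=0$ for all small $r$, or $\mu(r)\sim cr^q$ with $c\ne0$ and $q\le2^{O(m^2)}$.*

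*Proof.* The small nonzero points that minimize $f$ on their sphere form a subanalytic set. By curve selection [17] there is an analytic arc $\delta(u)$ with $\delta(0)=0$ that lies in this set for small $u>0$.

Put $\rho=\sum\delta_i^2$ and $\phi(u)=f(\delta(u))-f(0)$. If $\phi\equiv0$, we are in the first case. Otherwise let $\phi$ and $\rho(\delta(u))$ vanish to orders $a$ and $b$. Then $\mu(r)\sim cr^q$ with $q=2a/b$.

Lagrange's condition gives $\phi'\nabla\rho=\rho'\nabla f$ along the arc, where primes denote derivatives in $u$. This identity extends to small complex $u$.

Write the steps of the program as equations $G_i(g)=0$, using $e^{g_i}-g_j=0$ for a logarithm. For small $\eta\ne0$, consider the complex solutions $(g,\lambda)$ of

$$G_i(g)=0,\qquad g_m=f(0)+\eta,\qquad d\rho=\lambda_0\,dg_m+\sum_i\lambda_i\,dG_i\tag{6}$$

with all $|\operatorname{Im}g_i|<\pi$. The differential $d\rho$ vanishes on the smooth part of this analytic set. So $\rho$ is constant on each connected component.

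The equation $\phi(u)=\eta$ has $a$ distinct small complex roots. Each gives a solution of (6) with $\lambda_0=\rho'/\phi'$, since the $dG_i$ span the covectors that vanish on the graph of the program. Near zero, $\rho(\delta(u))$ takes each value at most $b$ times. Hence (6) has at least $a/b=q/2$ components.

Now write $g_i=x_i+2\sqrt{-1}\arctan y_i$. The real and imaginary parts of (6) are polynomials of bounded degree in $O(m)$ real variables and the functions $e^{x_i}$, $(1+y_i^2)^{-1}$, $\arctan y_i$. These form a chain of length $3m$ with $\alpha=3$. So there are at most $2^{O(m^2)}$ components. ∎

This proves Theorem 3(a).

### A short formula for the logarithm

**Lemma 4** (compare [2, 7]). *In time polynomial in $j$ one can write an existential formula defining a function $\Lambda$ on $[\frac12,2]$ with $|\Lambda(y)-\log y|\le2^{-2^j}$.*

*Proof.* Let $\mathrm{AG}(a,b)$ be the common limit of the iteration $(a,b)\mapsto(\frac{a+b}2,\sqrt{ab})$. A classical estimate [6, chapter 7] is

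$$\frac{\pi}{2\,\mathrm{AG}(1,x)}=\log\frac4x+O\Big(x^2\log\frac1x\Big)\qquad(x\downarrow0).$$

Form $\nu=2^{-2^{j+j_0}}$ by repeated squaring, with $j_0$ a large constant. Start the iteration at $(1,\nu^2/y)$. One step replaces the ratio $u=a/b\ge1$ by a number that is at most $\sqrt u$ and at most $1+(u-1)^2/8$. So $O(j)$ steps give the limit with relative error at most $\nu^4$.

Let $I(y)$ be the reciprocal of the computed value. Then $\frac\pi2I(y)=\log(4y/\nu^2)+O(\nu^3)$, and

$$\Lambda(y)=\nu\,\frac{I(y)-I(1)}{I(1+\nu)-I(1)}=\log y+O(\nu).$$

Each operation needs one new variable, one equation and at most one sign condition. ∎

### The sentence

Consider a program whose coefficient vector $c$ is the only solution of a given existential formula $\mathcal C(c)$. This includes all algebraic points of networks. Let $n$ be the length of the input. *Exponential* will mean at most $2^{n^{O(1)}}$, and *doubly exponential* at most $2^{2^{n^{O(1)}}}$, with absolute constants.

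We use two standard bounds [4]. First, consider a formula with one free variable and $p$ existential variables, whose integer polynomials have degree at most $D\ge2$ and coefficients of at most $\ell$ bits. It has a quantifier-free equivalent whose coefficients have at most $\ell D^{O(p)}$ bits. Second, the nonzero roots of an integer polynomial with $\ell$-bit coefficients have modulus between $2^{-\ell-1}$ and $2^{\ell+1}$.

These bounds show that $|c|$ is doubly exponential. By induction, so are the values $|g_i(0)|$.

Choose an exponential power of two $K\ge4$ exceeding the bound of Lemma 3. Replace $\exp$ and $\log$ in the program by their Taylor polynomials of degree $K$, at 0 and 1 respectively. Subtract the value at $\delta=0$, and call the resulting polynomial $F(c,\delta)$. Its degree, and the bit length of its coefficients over a common denominator, are $K^{O(m)}$, hence exponential. It is used only in the analysis and is never written down.

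There is a doubly exponential $M\ge4$ such that every step, original or truncated, is $M$-Lipschitz in the maximum norm for complex arguments within $\frac14$ of their values at $\delta=0$. Put $T=(2M)^{m+1}$. For complex $|\delta|\le1/T$, all values in both programs stay within $\frac18$ of those at zero. The difference $f-f(0)-F$ vanishes to order $K+1$, so Schwarz's lemma gives

$$|f(\delta)-f(0)-F(c,\delta)|\le(T|\delta|)^{K+1}.\tag{7}$$

For $\kappa\in\{1,5\}$ consider the statement

$$\mathcal S_\kappa(r):\quad\exists c,\delta\ \big(\mathcal C(c),\ |\delta|^2=r^2,\ F(c,\delta)<-\kappa r^K\big).$$

By Lemma 3 and (7), $\mathcal S_5(r)$ holds for all small $r>0$ if zero is not a local minimum. By (7), $\mathcal S_1(r)$ fails for all small $r>0$ if it is one.

The two standard bounds show that both truth values are constant on $(0,\epsilon]$, where $\epsilon=2^{-2^{p(n)}}$ for a fixed polynomial $p$. Enlarge $p$ so that $T^{K+1}\epsilon\le1$. Then (7) gives the gap

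$$\mu(\epsilon)\ge-2\epsilon^K\ \text{ at a local minimum},\qquad\mu(\epsilon)<-4\epsilon^K\ \text{ otherwise}.\tag{8}$$

Choose $j$ polynomial in $n$ such that $\eta=2^{-2^j}$ satisfies $4T\eta\le\epsilon^K$. The final sentence asserts that there are $c$, $\delta$ and $\tilde g_1,\dots,\tilde g_m$ satisfying these conditions:

1. $\mathcal C(c)$ holds and $|\delta|^2=\epsilon^2$.
2. The $\tilde g_i$ obey the coordinate and polynomial steps exactly.
3. For each exponential or logarithmic step, written as $x=\log y$, the corresponding values satisfy $\frac12\le\tilde y\le2$ and $|\tilde x-\Lambda(\tilde y)|\le\eta$.
4. $\tilde g_m-f(0)<-3\epsilon^K$.

This sentence can be written in polynomial time. The numbers $\epsilon$, $\epsilon^K$ and $\eta$ come from repeated squaring. The value $f(0)$ needs only the polynomial steps, since $\exp0=1$ and $\log1=0$.

The true values of the program satisfy conditions 2 and 3. So by (8) the sentence is true if zero is not a local minimum.

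Conversely, conditions 2 and 3 allow an error of at most $4\eta$ in each step. The Lipschitz bound then gives $|\tilde g_m-f(\delta)|\le4T\eta\le\epsilon^K$. At a local minimum, (8) makes condition 4 impossible.

Thus failure of local minimality lies in ∃ℝ. Together with Theorem 2, this proves Theorem 3(b). ∎

## Conclusion

For sigmoid networks with squared error, the largest order of a saddle point at size $s$ lies between $2^{\Omega(s)}$ and $2^{O(s^2)}$. The lower bound occurs with two hidden units and binary patterns. At algebraic points, deciding local minimality is ∀ℝ-complete.

We have not closed the gap between the two exponents, and we have shown exponential order only for networks A and B. At points with transcendental local data the bound on the order still holds, but we do not claim a decision procedure.

## References

[1] M. Abrahamsen, L. Kleist and T. Miltzow; "Training Neural Networks is ∃ℝ-complete". In: *NeurIPS*, 2021.

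[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P.B. Miltersen; "On the Complexity of Numerical Analysis". In: *SIAM Journal on Computing 38*, 2009.

[3] A. Anandkumar and R. Ge; "Efficient Approaches for Escaping Higher Order Saddle Points in Non-convex Optimization". In: *COLT*, 2016.

[4] S. Basu, R. Pollack and M.-F. Roy; *Algorithms in Real Algebraic Geometry*, second edition, chapters 10 and 14. Springer, 2006.

[5] E.K. Blum; "Approximation of Boolean Functions by Sigmoidal Networks: Part I: XOR and Other Two-variable Functions". In: *Neural Computation 1*, 1989.

[6] J.M. Borwein and P.B. Borwein; *Pi and the AGM*. Wiley, 1987.

[7] R.P. Brent; "Fast Multiple-precision Evaluation of Elementary Functions". In: *Journal of the ACM 23*, 1976.

[8] P. Bürgisser and F. Cucker; "Exotic Quantifiers, Complexity Classes, and Complete Problems". In: *Foundations of Computational Mathematics 9*, 2009.

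[9] J. Canny; "Some Algebraic and Geometric Computations in PSPACE". In: *STOC*, 1988.

[10] T. Ding, D. Li and R. Sun; "Suboptimal Local Minima Exist for Wide Neural Networks with Smooth Activations". In: *Mathematics of Operations Research 47*, 2022.

[11] S.S. Du, C. Jin, J.D. Lee, M.I. Jordan, B. Póczos and A. Singh; "Gradient Descent Can Take Exponential Time to Escape Saddle Points". In: *NeurIPS*, 2017.

[12] P. Frasconi, M. Gori and A. Tesi; "Success and Failures of Backpropagation: a Theoretical Investigation". In: *Progress in Neural Networks 5*, Ablex, 1993.

[13] A. Gabrielov; "Multiplicities of Pfaffian Intersections, and the Łojasiewicz Inequality". In: *Selecta Mathematica 1*, 1995.

[14] A. Gabrielov; "Frontier and Closure of a Semi-Pfaffian Set". In: *Discrete & Computational Geometry 19*, 1998.

[15] A. Gabrielov and N. Vorobjov; "Complexity of Computations with Pfaffian and Noetherian Functions", section 3. In: *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, Kluwer, 2004.

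[16] T. Hankala, M. Hannula, J. Kontinen and J. Virtema; "Complexity of Neural Network Training and ETR: Extensions with Effectively Continuous Functions". arXiv:2305.11833, 2023.

[17] H. Hironaka; "Subanalytic Sets". In: *Number Theory, Algebraic Geometry and Commutative Algebra*, Kinokuniya, 1973.

[18] J. Kollár; "An Effective Łojasiewicz Inequality for Real Polynomials". In: *Periodica Mathematica Hungarica 38*, 1999.

[19] A. Macintyre and A.J. Wilkie; "On the Decidability of the Real Exponential Field". In: *Kreiseliana*, A K Peters, 1996.

[20] T. Miltzow and R.F. Schmiermann; "On Classifying Continuous Constraint Satisfaction Problems". In: *FOCS*, 2021.

[21] K.G. Murty and S.N. Kabadi; "Some NP-complete Problems in Quadratic and Nonlinear Programming". In: *Mathematical Programming 39*, 1987.

[22] M. Schaefer; "Realizability of Graphs and Linkages". In: *Thirty Essays on Geometric Graph Theory*, Springer, 2013.

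[23] I.G. Sprinkhuizen-Kuyper and E.J.W. Boers; *A Comment on a Paper of Blum: Blum's "local minima" are saddle points*. Technical Report, Leiden University, 1994.

[24] L. Tian and A.M.-C. So; "Testing Stationarity Concepts for ReLU Networks: Hardness, Regularity, and Robust Algorithms". arXiv:2302.12261, 2023.
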